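# A Unified Polynomial-Time Algorithm for Learning Wide ReLU Networks with Few Unstable Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Motivated by the question of which neural networks can be learned efficiently without a model of the input distribution, we study ReLU networks of fixed depth and *arbitrary width* under label noise. Call a neuron *unstable* at an input if its pre-activation is within $\gamma$ of zero, and let $k$ bound the number of unstable neurons at any one input. These neurons are unknown and may change from input to input. Kernel methods take polynomial time when $k=0$, but their guarantees are exponential in $1/\varepsilon$ already when $k=1$.

We give one online algorithm that, for every fixed $k$, $\gamma$ and depth, reaches error $\varepsilon$ in time polynomial in the dimension, the width, the noise level and $1/\varepsilon$. It learns networks with weights of arbitrary signs once their parameters receive a random perturbation of inverse-polynomial size. With one hidden layer the guarantee covers all inputs. In deeper networks it covers those at which every later hidden layer has a stably active neuron. Input-convex networks need neither the perturbation nor this restriction. Finally, we give reductions that explain the role of these hypotheses.

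## 1 Introduction

A basic aim of learning theory is to identify the neural networks that can be learned from examples in polynomial time. Without distributional assumptions, a single ReLU can be learned [13, 14], whereas any growing number of ReLUs is hard under a standard cryptographic assumption [5]. Smoothed analysis is a natural way around such hardness. It succeeds for one hidden layer and Gaussian inputs [1], and Daniely, Srebro and Vardi [4] asked whether it succeeds under weak assumptions on the inputs. They proved that it fails in general when a ReLU is also applied to the output. Their reduction does not cover one hidden layer with a linear output.

Our goal is a polynomial running time whose exponent does not depend on the size of the network. We focus on networks in which, at each input, only a few neurons are close to switching. Such neurons are called unstable in the verification literature, where networks are trained to have few of them [20]. The regime contains every network of fixed size, every network with a margin at all neurons, and wide sparse networks in which all but a few neurons are firmly off.

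Three families of algorithms each reach part of this regime. *Single-neuron methods* allow arbitrary inputs but only one ReLU. *Moment methods* allow many neurons but rely on Gaussian or similarly structured inputs. *Kernel methods* allow both, but must approximate each ReLU by a polynomial. This takes degree $O(\log(1/\varepsilon))$ away from the kink and degree $\Omega(1/\varepsilon)$ across it, so one unstable neuron makes their guarantee exponential.

We settle the mixed case (Theorem 6). For $N$ neurons in $L$ hidden layers, perturbation size $\rho$ and noise level $\sigma$, our algorithm needs

$$
\Big(\frac{2N\sigma}{\varepsilon\rho}\Big)^{c}\ \text{examples},\qquad c=2^{O(k)}(2L/\gamma)^{O(L)},
$$

and time polynomial in this number and the dimension. To our knowledge, the best earlier bounds for this class were exponential in $1/\varepsilon$. In particular, smoothed one-hidden-layer networks of any width and any signs are learnable from noisy labels under every distribution with boundedly many unstable neurons per input. We do not resolve the smoothed problem when that number is unbounded.

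The construction follows an idea of Ran-Milo, Assos and Hazan [17] for linear dynamical systems. They eliminate $k$ hard modes with an annihilating polynomial and approximate all other modes with fixed filters. The annihilator greatly amplifies the approximation error, but this is affordable because the approximation converges exponentially fast. We divide neurons in the same way. Two new obstacles appear: our annihilator has up to $2^k$ roots, of which we must pick the right one, and the set of hard neurons varies with the input.

Section 5 shows that the exponent must depend on $k$ and $\gamma$ for input-convex networks. It also shows that, for general signs, dropping either of our other hypotheses would give a polynomial-time learner for intersections of two halfspaces with a margin.

## 2 Related Work

**Learning under arbitrary inputs.** We use the kernel of Shalev-Shwartz, Shamir and Sridharan [18]. Goel, Kanade, Klivans and Thaler [10] and Goel and Klivans [11] apply kernel methods to neural networks. Their bounds are polynomial for bounded-norm sigmoid networks with one hidden layer, and exponential in $1/\varepsilon$ for ReLUs. Our treatment of stable neurons is in this tradition. Doron-Arad, Mehalel and Mossel [8] give an inefficient online learner with finite total loss and a hardness result for proper learners, and ask about efficient improper ones. Ours is efficient and improper, although its total loss is only sublinear.

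**Gaussian inputs.** Awasthi, Tang and Vijayaraghavan [1] learn smoothed one-hidden-layer networks, and Chen, Klivans and Meka [2] give a fixed-parameter algorithm for deep networks. Positive combinations of ReLUs were recently learned in fully polynomial time [7, 21], with follow-up work on a few negative weights [6]. These results need no margin, but they do not apply to general input distributions.

**Implicit polynomial predictors.** Multiplying the equations of several candidate models to remove an unobserved switch is due to Vidal, Soatto, Ma and Sastry [19]. Predicting by minimizing a polynomial in the label was developed by Marx et al. [16] and by Henrion, Korda and Lasserre [12]. Lemma 2.1 of [12] is a two-candidate precursor of our Lemma 12. Our update is Collins's structured perceptron [3], combined with the classical unbiased estimates of powers of a noisy quantity.

## 3 Problem Setup

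**ReLU network.** Inputs $x\in\mathbb R^d$ satisfy $\|x\|_2\le1$. The target has $N$ hidden neurons in $L$ layers:

$$
h^0=x,\qquad u^\ell=W^\ell h^{\ell-1}+b^\ell,\qquad h^\ell=\mathrm{ReLU}(u^\ell),\qquad f(x)=W^{L+1}h^L+b^{L+1}.
$$

We write $u_i(x)$ for the pre-activation of neuron $i\in[N]$. The *norm* of a row $(w,b)$ is $\|w\|_2+|b|$ in the first layer and $\|w\|_1+|b|$ in later layers. The network is *normalized* if all rows have norm at most $1$, so that all pre-activations and outputs lie in $[-1,1]$. It is *input-convex* if $W^2,\dots,W^{L+1}$ are entrywise nonnegative.

**Stable neurons and instability complexity.** Fix $\gamma\in(0,1]$. We borrow the name of our complexity measure from [17].

**Definition 1 (Instability complexity).** The unstable set at $x$ is $U(x)=\{i:|u_i(x)|<\gamma\}$. The *instability complexity* of a network on a set of inputs is the maximum of $|U(x)|$ over that set.

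Throughout, $k\ge1$ is a known upper bound on the instability complexity, and $D=2^{k+1}$.

**Prediction goal.** In round $t\le T$ the learner sees $x_t$, predicts $\hat y_t$, and observes $y_t=f(x_t)+\xi_t$. We want the average of $|\hat y_t-f(x_t)|$ to be small.

The noise variables are identically distributed with mean zero, and $\xi_t$ is independent of the network, the past and $x_t$. We assume $\mathbb E|\xi_t|^{2D}\le\sigma^{2D}$ for some $\sigma\ge1$. The learner is given numbers $m_1,\dots,m_D$ with $|m_r|\le\sigma^r$ and $|m_r-\mathbb E\xi_t^r|\le1/T$. Section 4.2.1 removes this requirement for i.i.d. inputs.

**Smoothed parameters.** For weights of arbitrary signs we use the following model.

**Assumption 2 (Smoothing).** The parameters are mutually independent. The hidden biases and the entries of $W^2,\dots,W^{L+1}$ have densities bounded by $1/\rho$, where $\rho\in(0,1]$. The parameters, the input sequence and the noise sequence are independent of one another.

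Adding $\mathcal N(0,\rho^2)$ noise to the parameters of any network, as in [4], gives such densities. Small perturbations also preserve instability complexity. If the rows of two normalized networks differ by at most $\gamma/L$ in norm, their pre-activations differ by at most $\gamma$, by induction over the layers. A bound of $k$ at margin $2\gamma$ for one network therefore gives a bound of $k$ at margin $\gamma$ for the other.

We call $x$ *live* if each of the hidden layers $2,\dots,L$ contains a neuron with $u_i(x)\ge\gamma$. With one hidden layer, every input is live.

## 4 Algorithm and Main Result

### 4.1 Predictor Classes

Our predictors have the form $x\mapsto\arg\min_{|z|\le1}E(x,z)$. The *energy* $E$ is a polynomial of degree $D$ in $z$ whose coefficients lie in the Hilbert space of the kernel

$$
K(x,x')=\frac1{2-\langle x,x'\rangle}.
$$

We will build an energy of polynomial norm whose near-minimizers are close to $f(x)$.

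For gates $s\in[0,1]^N$, replace the ReLU of neuron $i$ by multiplication by $s_i$. Denote the resulting pre-activations, activations and output by $u^\ell[s]$, $h^\ell[s]$ and $v[s]$. The true gates $s_i^*=\mathbf 1\{u_i(x)>0\}$ give $v[s^*]=f(x)$.

#### 4.1.1 Kernel features for stable neurons

A crude approximation of a pre-activation determines the gate of a stable neuron. That decision can then be amplified at logarithmic cost in the degree.

**Proposition 3 (Informal; see Lemma 10).** For fixed $L$ and $\gamma$, there are polynomials $\pi_i,\beta_i$ of norm $\mathrm{poly}(1/\delta)$ with the following properties, each up to error $\delta$. Away from the kink, $\pi_i$ equals the true gate. The function $\beta_i$ equals $1$ very near the kink and $0$ when neuron $i$ is stable.

#### 4.1.2 Annihilating polynomials for unstable neurons

Suppose the gates outside a set $J$ are known. The $2^{|J|}$ settings of the remaining gates give candidate outputs $v[s]$, and $P(z)=\prod_s(z-v[s])$ vanishes at $f(x)$. This identity is exact, however close the neurons in $J$ are to their kinks.

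In an input-convex network, $f(x)$ is the largest root. In general we identify it through a score $g[s]$ that the true gates maximize.

**Proposition 4 (Informal; see Lemmas 11 and 12).** There is a polynomial $S$ whose value at each root $v[s]$ is $g[s]$ times the discriminant of $P$. If the roots are separated and $\Lambda$ is polynomially large, every near-minimizer of $\Lambda P^2-S$ is close to $f(x)$.

Accordingly, let $\mathrm{sep}(x)$ be the minimum of $|v[s]-v[s']|$ over distinct $s,s'\in\{0,1\}^N$ that agree with $s^*$ outside $U(x)$. Set $\mathrm{sep}(x)=\infty$ if $U(x)$ is empty.

#### 4.1.3 The unified predictor class

The two components cannot simply be added. The factor $\Lambda$ amplifies errors in the approximate gates, and no single $J$ works for all inputs.

**Theorem 5 (Informal; see Theorem 13).** For fixed $k,L,\gamma$, every normalized network has an energy $E^*$ of norm $\mathrm{poly}(N,1/\varepsilon,1/\alpha)$ such that, whenever $|U(x)|\le k$,

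$$
E^*(x,z)-E^*(x,f(x))\ \ge\ \mathbf 1\{\mathrm{sep}(x)\ge\alpha\}\,|z-f(x)|-\varepsilon .
$$

For input-convex networks the indicator can be omitted.

*Proof sketch (full proof in Appendix C).* Form $J$ at random by including neuron $i$ with probability $\beta_i(x)$. With overwhelming probability, $J$ contains every neuron whose gate is poorly approximated. We can therefore average the energies of Proposition 4 over $J$. The probability of a given $J$ has degree $N$ in the $\beta_i$, which is too large. However, all but $k$ of the $\beta_i$ are negligible, so we truncate its inclusion–exclusion expansion at degree $k$. Finally, we choose $\delta$ small enough to absorb the amplification by $\Lambda$. ∎

The right-hand side is at least $-\varepsilon$ even when roots collide. Poorly separated inputs therefore do not disrupt learning on the others.

### 4.2 The Unified Algorithm

Define $H_0=1$ and

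$$
H_r(y)=y^r-\sum_{j=0}^{r-1}\binom rj m_{r-j}H_j(y).
$$

With exact noise moments, $H_r(y_t)$ is an unbiased estimate of $f(x_t)^r$.

> **Algorithm 1: Unified network prediction.** For $t=1,\dots,T$:
>
> 1. Observe $x_t$ and form $E_t(z)=\sum_{\tau<t}K(x_\tau,x_t)\sum_{r=1}^D\big(\hat y_\tau^{\,r}-H_r(y_\tau)\big)z^r$.
> 2. Predict any $\hat y_t\in[-1,1]$ with $E_t(\hat y_t)\le\min_{|z|\le1}E_t(z)+1$.
> 3. Observe $y_t$.

Step 2 is a one-dimensional grid search. The algorithm is not told $N$, $L$, $\gamma$ or $\rho$.

**Theorem 6.** There is $c=2^{O(k)}(2L/\gamma)^{O(L)}$ such that the following holds for all $\varepsilon\in(0,1]$.

**(a) Arbitrary signs.** Under Assumption 2, let $\mathcal G$ be the event that the network is normalized and has instability complexity at most $k$ on $x_1,\dots,x_T$. If $T\ge(2N\sigma/(\varepsilon\rho))^c$, then

$$
\mathbb E\Big[\mathbf 1_{\mathcal G}\cdot\frac1T\sum_{t:\ x_t\text{ live}}|\hat y_t-f(x_t)|\Big]\le\varepsilon .
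$$

**(b) Input-convex networks.** Fix a normalized input-convex network, and let the inputs be chosen adaptively subject to $|U(x_t)|\le k$. If $T\ge(2N\sigma/\varepsilon)^c$, then

$$
\mathbb E\Big[\frac1T\sum_{t=1}^T|\hat y_t-f(x_t)|\Big]\le\varepsilon .
$$

On normalized networks, the expected number of arithmetic operations is $dT^2(2\sigma)^{2^{O(k)}}$.

*Proof sketch (full proof in Appendix E).* The perceptron argument bounds the expected sum of the gaps $E^*(x_t,\hat y_t)-E^*(x_t,f(x_t))$ by a multiple of $\sqrt T$ times the norm of $E^*$. Theorem 5 converts these gaps into prediction errors. For part (a), Lemma 14 shows that a live input is rarely poorly separated. ∎

#### 4.2.1 Extensions

**Learning from a distribution.** For i.i.d. inputs, the predictor from a uniformly random round has the same guarantee on a fresh input. At a further polynomial cost, only $\sigma$ needs to be known about the noise (Corollary 16).

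**Fixed width.** For one hidden layer of fixed width, the margin, liveness and normalization conditions all disappear. Smoothed networks with arbitrary signs are then learnable from noisy labels under every bounded distribution (Corollary 17).

## 5 Lower Bounds and Motivation

In this section labels are noiseless. To *learn* means to return an efficiently computable hypothesis with expected absolute error at most $\varepsilon$.

### 5.1 The exponent depends on instability and margin

The *local pseudorandom generator assumption* [4, 5, 9] states that for every $p>1$ there are a constant $q$ and a predicate $F:\{0,1\}^q\to\{0,1\}$ with the following property. Let $a\in\{0,1\}^n$ be uniform and hidden, and draw $n^p$ random $q$-tuples $I$ of distinct indices. Given the tuples, no polynomial-time algorithm distinguishes the bits $F(a_I)$ from uniform bits with advantage above $1/3$.

**Proposition 7.** Under this assumption, there is no constant $c$ for which normalized input-convex networks with one hidden layer can be learned under all distributions in either of these senses:

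1. in time $C_k(dN/\varepsilon)^c$, for $\gamma=1$ and every instability complexity $k$;
2. in time $(dN/(\varepsilon\gamma))^c$, for every $\gamma$, when no neuron is unstable.

*Proof sketch (full proof in Appendix G).* This is the reduction of Daniely and Vardi [5], with our parameters tracked. The predicate is a sum of at most $2^q$ ReLUs, each with margin of order $n^{-1/2}$. ∎

### 5.2 Colliding roots encode intersections of halfspaces

Consider learning an intersection of two halfspaces under an arbitrary distribution with margin $\nu$ from both hyperplanes. Klivans and Servedio [15] give a quasi-polynomial algorithm. We know of none that is polynomial in $d$ and $1/\nu$.

**Proposition 8.** Such a polynomial algorithm would follow from a polynomial-time distribution-free learner for either of these classes:

1. unperturbed one-hidden-layer networks with six neurons;
2. smoothed two-hidden-layer networks with three neurons, with error measured on all inputs, live or not.

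*Proof sketch (full proof in Appendix G).* In both cases, the three ways of lying outside the intersection can be made to produce the same output. The output is then determined by the class label. ∎

## 6 Limitations and Future Work

The exponent is large, so the result concerns complexity rather than practical speed, and we report no experiments. The margin is measured after normalization and must be constant. The bound on unstable neurons must hold at every input, and it would be useful to tolerate a constant fraction of violations. Finally, Proposition 7 does not apply to smoothed networks. Whether smoothed one-hidden-layer networks can be learned from noisy labels with no bound on instability remains open.

## 7 Conclusion

For fixed depth and margin, the exponent in the cost of learning a smoothed or input-convex ReLU network can be bounded in terms of the number of neurons that are unstable at once. Width enters only polynomially. Stable neurons are approximated, unstable ones are eliminated algebraically, and a single perceptron learns the combination without identifying which are which.

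---

In Appendices A–C the network is fixed and normalized. The letters $C,C_1$ denote quantities in $[1,2^{2^{O(k)}}]$ that depend only on $k$. The value of $C$ may increase from line to line.

## A Kernel approximation of stable neurons

Write a polynomial in $(x,z)$ as $p=\sum_{j,r}\langle A_{j,r},x^{\otimes j}\rangle z^r$ with symmetric tensors $A_{j,r}$, and set

$$
\|p\|_*=\sum_{j,r}2^{j/2}\|A_{j,r}\|_F .
$$

Let $\Phi(x)=(2^{-(j+1)/2}x^{\otimes j})_{j\ge0}$ and $\Psi(x,z)=(z^r\Phi(x))_{r=1}^D$. Then $\langle\Phi(x),\Phi(x')\rangle=K(x,x')$ and $\|\Phi(x)\|\le1$. For a polynomial $Q$, let $|Q|_1$ be the sum of the absolute values of its coefficients.

**Lemma 9.**

1. If $R\ge1$ and $\|p_i\|_*\le R$ for all $i$, then $\|Q(p_1,p_2,\dots)\|_*\le|Q|_1R^{\deg Q}$.
2. If $p$ has degree at most $D$ in $z$, then $p(x,z)-p(x,0)=\langle\theta,\Psi(x,z)\rangle$ for some $\theta$ with $\|\theta\|\le\sqrt2\,\|p\|_*$.

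*Proof.* The Frobenius norm is multiplicative under tensor products and does not increase under symmetrization. Hence $\|\cdot\|_*$ is submultiplicative, which gives the first claim. For the second, take $\theta_{j,r}=2^{(j+1)/2}A_{j,r}$. ∎

**Lemma 10.** For every $\delta\in(0,1/2]$ there are polynomials $\pi_i,\beta_i$ mapping the unit ball into $[0,1]$ such that:

1. $|\pi_i(x)-s_i^*|\le\delta$ if $|u_i(x)|\ge\gamma/4$;
2. $\beta_i(x)\ge1-\delta$ if $|u_i(x)|<\gamma/4$, and $\beta_i(x)\le\delta$ if $|u_i(x)|\ge\gamma$;
3. $\|\pi_i\|_*,\|\beta_i\|_*\le R$, where $R=(1/\delta)^{(2L/\gamma)^{O(L)}}$.

*Proof.* For $F:[-1,1]\to[0,1]$, let $B_n[F](t)$ be the expectation of $F$ at the average of $n$ independent signs of mean $t$:

$$
B_n[F](t)=\sum_{j=0}^n\binom nj F\Big(\frac{2j}n-1\Big)\Big(\frac{1+t}2\Big)^j\Big(\frac{1-t}2\Big)^{n-j}.
$$

This Bernstein polynomial maps $[-1,1]$ into $[0,1]$ and satisfies $|B_n[F]|_1\le2^n$.

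**A crude approximation.** Take $n=\lceil(8L/\gamma)^2\rceil$. The average of the signs has variance at most $1/n$, so $B_n[\mathrm{ReLU}]$ is within $\gamma/(8L)$ of ReLU on $[-1,1]$. Substitute it for every ReLU, and call the new pre-activations $\tilde u_i$. Rows have norm at most $1$ and ReLU is $1$-Lipschitz, so each layer adds at most $\gamma/(8L)$ to the error. Thus

$$
|\tilde u_i|\le1,\qquad|\tilde u_i-u_i|\le\gamma/8 .
$$

In the first layer, $\|\tilde u_i\|_*\le2$. By Lemma 9, a bound $R'\ge2$ in one layer gives the bound $2^n(R')^n\le(R')^{2n}$ in the next. Hence $\|\tilde u_i\|_*\le2^A$ with $A=(2n)^{L-1}$, which does not depend on $\delta$.

**Amplification.** Take $n'=\lceil128\gamma^{-4}\ln(1/\delta)\rceil$ and $\varphi=B_{n'}[\mathbf 1\{\cdot>0\}]$. By Hoeffding's inequality,

$$
|\varphi(t)-\mathbf 1\{t>0\}|\le e^{-n't^2/2}\le\delta\qquad\text{for }\gamma^2/8\le|t|\le1 .
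$$

Define $\pi_i=\varphi(\tilde u_i)$ and $\beta_i=\varphi(\gamma^2/2-\tilde u_i^2)$. Both arguments lie in $[-1,1]$. The first two claims follow from these three cases:

- If $|u_i|\ge\gamma/4$, then $\tilde u_i$ has the sign of $u_i$ and $|\tilde u_i|\ge\gamma/8\ge\gamma^2/8$.
- If $|u_i|<\gamma/4$, then $|\tilde u_i|\le3\gamma/8$, so $\gamma^2/2-\tilde u_i^2\ge\gamma^2/8$.
- If $|u_i|\ge\gamma$, then $|\tilde u_i|\ge7\gamma/8$, so $\gamma^2/2-\tilde u_i^2\le-\gamma^2/8$.

Both arguments have $\|\cdot\|_*$-norm at most $2^{3A}$. Lemma 9 gives the third claim with $R=2^{4An'}$. ∎

## B Annihilating unstable neurons and selecting the root

Define

$$
g[s]=\sum_{\ell=1}^L(2N)^{-\ell}\langle\mathbf 1,h^\ell[s]\rangle,\qquad\kappa=(2N)^{-L}.
$$

**Lemma 11.** For every input and all $s,s'\in[0,1]^N$:

1. $v[s],g[s]\in[-1,1]$, and both change by at most $L\|s-s'\|_\infty$ when $s$ is replaced by $s'$;
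2. $g[s^*]-g[s]\ge\kappa\,|f(x)-v[s]|$;
3. if the network is input-convex, then $v[s]\le f(x)$.

*Proof.* Induction gives $\|u^\ell[s]\|_\infty\le1$ and $\|h^\ell[s]-h^\ell[s']\|_\infty\le\ell\|s-s'\|_\infty$. The weights defining $g$ sum to at most $1$, so the first claim follows.

For the second, put $e^\ell=h^\ell-h^\ell[s]$, so that $e^0=0$. Split $e^\ell=p^\ell+q^\ell$, where

$$
p^\ell=\mathrm{ReLU}(u^\ell)-\mathrm{ReLU}(u^\ell[s]),\qquad q^\ell=\mathrm{ReLU}(u^\ell[s])-h^\ell[s].
$$

We have $q^\ell\ge0$, because $\mathrm{ReLU}(t)\ge at$ for every $a\in[0,1]$. Normalization gives $\|p^\ell\|_1\le N\|e^{\ell-1}\|_1$. Therefore

$$
\langle\mathbf 1,e^\ell\rangle\ge\|q^\ell\|_1-\|p^\ell\|_1\ge\|e^\ell\|_1-2N\|e^{\ell-1}\|_1 .
$$

Multiply by $(2N)^{-\ell}$ and sum over $\ell$. The right-hand side telescopes to $\kappa\|e^L\|_1\ge\kappa|f(x)-v[s]|$.

For the third claim, $u^1[s]=u^1$. If $u^\ell[s]\le u^\ell$, then $h^\ell[s]\le\mathrm{ReLU}(u^\ell[s])\le h^\ell$. Nonnegative weights carry the inequality to the next layer and finally to the output. ∎

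For $1\le M\le2^k$ and variables $v=(v_1,\dots,v_M)$, $g=(g_1,\dots,g_M)$, set

$$
P(z)=\prod_a(z-v_a),\qquad\Delta=\prod_{a<b}(v_a-v_b)^2,\qquad S(z)=\Delta\sum_ag_a\prod_{b\ne a}\frac{z-v_b}{v_a-v_b}.
$$

Each denominator divides $\Delta$. Hence $S$ is a polynomial in $(v,g,z)$, and $S(v_a)=\Delta g_a$ holds identically, including when roots coincide. For $\eta\in(0,1]$ and $\Lambda=\eta^{-D}$, define

$$
\mathcal E(v,g,z)=\Lambda P(z)^2-S(z),\qquad\mathcal E^{\rm cvx}(v,g,z)=\Lambda P(z)^2-z .
$$

Both have total degree at most $2\cdot4^k$ and degree at most $D$ in $z$. Since $|P^2|_1\le4^M$ and $|S|_1\le M2^{M(M-1)}$, both have coefficient sum at most $C\Lambda$. On the cube $[-1,1]^{2M+1}$ they are therefore bounded by $C\Lambda$ and $C\Lambda$-Lipschitz in the maximum norm.

**Lemma 12.** Let $v,g\in[-1,1]^M$ and $z\in[-1,1]$.

1. If $g_1-g_a\ge\kappa|v_1-v_a|$ for all $a$, then $\mathcal E(v,g,z)-\mathcal E(v,g,v_1)\ge\kappa\Delta|z-v_1|-C\eta$.
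2. If $v_1\ge v_a$ for all $a$, then $\mathcal E^{\rm cvx}(v,g,z)-\mathcal E^{\rm cvx}(v,g,v_1)\ge|z-v_1|-C\eta$.

*Proof.* Let $v_a$ be a root nearest to $z$, and let $r=|z-v_a|$. Then $P(z)^2\ge r^{2M}$ and $P(v_1)=0$.

Both $\Delta$ and the Lipschitz constant of $S$ are at most $C$. In the first case this gives, for some $C_1\ge2$,

$$
S(v_1)-S(z)=\Delta(g_1-g_a)+S(v_a)-S(z)\ge\kappa\Delta|z-v_1|-C_1r .
$$

In the second case, $v_1-z\ge|v_1-v_a|-r\ge|z-v_1|-C_1r$.

It remains to show that $\Lambda r^{2M}-C_1r\ge-C_1^2\eta$. This is immediate if $r\le C_1\eta$. Otherwise,

$$
\Lambda r^{2M}\ge(r/\eta)^{2M}\ge(r/\eta)^2\ge C_1r.\qquad∎
$$

## C Unified approximation

**Theorem 13 (Formal version of Theorem 5).** Let $\varepsilon,\alpha\in(0,1]$ and $\chi(x)=\mathbf 1\{\mathrm{sep}(x)\ge\alpha\}$. There is a polynomial $E^*$, of degree at most $D$ in $z$, with

$$
\|E^*\|_*\le\big(2N/(\varepsilon\alpha)\big)^{2^{O(k)}(2L/\gamma)^{O(L)}},
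$$

such that for every $x$ with $|U(x)|\le k$ and every $z\in[-1,1]$,

$$
E^*(x,z)-E^*(x,f(x))\ge\chi(x)|z-f(x)|-\varepsilon .
$$

For input-convex networks this holds with $\chi\equiv1$, and with $\alpha=1$ in the norm bound.

*Proof.* Set $\mu=\kappa\alpha^{4^k}$. In the input-convex case, set $\mu=1$ and use $\mathcal E^{\rm cvx}$ in place of $\mathcal E$. There are at most $Q=(2N)^k$ subsets of $[N]$ of size at most $k$. We fix $\eta$ and $\delta$ below.

**Construction.** For $|J|\le k$ and $s\in\{0,1\}^J$, let $(s,\pi)$ be the gate vector equal to $s$ on $J$ and to $\pi_i(x)$ elsewhere. Define

$$
E_J(x,z)=\mathcal E\big((v[s,\pi])_{s\in\{0,1\}^J},\ (g[s,\pi])_{s\in\{0,1\}^J},\ z\big),
$$

$$
\omega_J(x)=\sum_{I\supseteq J,\ |I|\le k}(-1)^{|I\setminus J|}\prod_{i\in I}\beta_i(x),\qquad E^*=\frac1\mu\sum_{|J|\le k}\omega_JE_J .
$$

Fix $x$ with $|U(x)|\le k$, and fix $z$. Write $U=U(x)$, $y=f(x)$ and $\Gamma_J=E_J(x,z)-E_J(x,y)$. By Lemma 11(1), all arguments of $\mathcal E$ lie in $[-1,1]$, so $|\Gamma_J|\le C\Lambda$.

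**The weights are nearly probabilities.** Since $|U|\le k$, the terms of $\omega_J$ with $I\subseteq U$ sum exactly to

$$
\omega_J^\circ=\mathbf 1\{J\subseteq U\}\prod_{i\in J}\beta_i\prod_{i\in U\setminus J}(1-\beta_i).
$$

This is the law of a random subset of $U$ that contains each $i$ independently with probability $\beta_i$. Every other term of $\omega_J$ involves a stable neuron, so it has magnitude at most $\delta$. Consequently,

$$
\Big|\sum_J(\omega_J-\omega_J^\circ)\Gamma_J\Big|\le CQ^2\Lambda\delta. \tag{1}
$$

**Most subsets give a valid energy.** Call $J\subseteq U$ *covering* if it contains every neuron with $|u_i(x)|<\gamma/4$. By Lemma 10(2), the subsets that are not covering have total $\omega^\circ$-mass at most $k\delta$.

Let $J$ be covering. By Lemmas 10(1) and 11(1), replacing $\pi$ by $s^*$ outside $J$ changes each argument of $\mathcal E$ by at most $L\delta$. It therefore changes $\Gamma_J$ by at most $CL\Lambda\delta$.

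After this replacement, one candidate is $v[s^*]=y$. Lemma 11 supplies the hypothesis of Lemma 12 for that candidate. In the general case, $\Delta\ge0$ always, and $\chi(x)=1$ implies $\Delta\ge\alpha^{4^k}$ because $J\subseteq U$. So in both cases

$$
\Gamma_J\ge\mu\chi(x)|z-y|-C\eta-CL\Lambda\delta. \tag{2}
$$

**Combining the errors.** The right-hand side of (2) is at most $2$. A subset that is not covering therefore violates (2) by at most $2+C\Lambda$. Averaging under $\omega^\circ$ and using (1) gives

$$
\sum_J\omega_J\Gamma_J\ge\mu\chi(x)|z-y|-C\eta-CLQ^2\Lambda\delta .
$$

With this final value of $C$, choose

$$
\eta=\frac{\mu\varepsilon}{2C},\qquad\Lambda=\eta^{-D},\qquad\delta=\frac{\eta}{LQ^2\Lambda}.
$$

Dividing by $\mu$ proves the inequality.

**The norm.** Every gate has norm at most $R$, with $R$ as in Lemma 10. By induction, each entry of $h^\ell[s,\pi]$ has norm at most $2R^\ell$. Hence $v[s,\pi]$ and $g[s,\pi]$ have norm at most $2R^L$. Also $\|\omega_J\|_*\le QR^k$. Lemma 9 yields

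$$
\|E^*\|_*\le\mu^{-1}Q^2R^k\cdot C\Lambda\,(2R^L)^{2\cdot4^k}.
$$

Put $Z=2N/(\varepsilon\alpha)\ge2$. Each of $\mu^{-1},Q,C,\Lambda,\delta^{-1}$ is at most $Z^{2^{O(k)}L}$. Substituting the bound on $R$ completes the proof. ∎

## D Smoothing separates the roots

**Lemma 14.** Under Assumption 2, for every fixed $x$ and $\zeta\in(0,1]$,

$$
\Pr\big[\,|U(x)|\le k,\ x\text{ is live},\ \mathrm{sep}(x)<\zeta^{L+1}\big]\le(8N)^{k+1}\zeta/\rho .
$$

*Proof.* Fix a set $J$ with $|J|\le k$ and two distinct binary settings of its gates. There are at most $(8N)^k$ such choices. Extend both settings by the true gates outside $J$, obtaining $s$ and $s'$, and put $e^\ell=h^\ell[s]-h^\ell[s']$. The vectors $h^\ell[s]$ and $h^\ell[s']$ depend only on the parameters of layers $1,\dots,\ell$.

Let $\ell_0$ be the first layer where $s$ and $s'$ differ, and let $i$ be a neuron of that layer where they do. Both are determined by the fixed choice. The two gated networks have the same pre-activation $u_i[s]$ at this neuron, so $\|e^{\ell_0}\|_\infty\ge|u_i[s]|$. Consider the following bad events:

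- $|u_i[s]|<\zeta$;
- $|\langle w,e^{\ell-1}\rangle|<\zeta\|e^{\ell-1}\|_\infty$, for a row $w$ of $W^\ell$ with $\ell_0<\ell\le L+1$.

Each has probability at most $2\zeta/\rho$. For the first, condition on everything except the bias of neuron $i$. For the second, condition on the earlier layers, and then on all entries of $w$ except one that multiplies an entry of $e^{\ell-1}$ of largest magnitude.

There are at most $N+1$ bad events per choice. Their union over all choices has probability at most $(8N)^{k+1}\zeta/\rho$.

Suppose none occurs, $|U(x)|\le k$, and $x$ is live. Take $J=U(x)$ and any two distinct settings. Each hidden layer $\ell>\ell_0$ has a stably active neuron. It lies outside $J$, so its gate is $1$ in both $s$ and $s'$. Its entry of $e^\ell$ is therefore $\langle w,e^{\ell-1}\rangle$, where $w$ is its row, and so $\|e^\ell\|_\infty\ge\zeta\|e^{\ell-1}\|_\infty$. The same bound applies to the output row. Hence

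$$
|v[s]-v[s']|\ge\zeta^{L+2-\ell_0}\ge\zeta^{L+1}.\qquad∎
$$

## E The perceptron bound and proof of Theorem 6

**Lemma 15.** Let $G=2\sqrt D\,(4D\sigma)^D$. For any fixed $f$ with values in $[-1,1]$, any adaptively chosen inputs and any fixed $\theta^*$, Algorithm 1 satisfies

$$
\mathbb E\sum_{t=1}^T\big\langle\theta^*,\Psi(x_t,\hat y_t)-\Psi(x_t,f(x_t))\big\rangle\le3G\|\theta^*\|\sqrt T .
$$

*Proof.* Fix $|v|\le1$ and let $e_r=\mathbb EH_r(v+\xi)-v^r$. The binomial theorem gives

$$
e_r=\sum_{j<r}\binom rj\big[(\mathbb E\xi^{r-j}-m_{r-j})v^j-m_{r-j}e_j\big].
$$

Thus the two sequences $a_r=T|e_r|$ and $a_r=(\mathbb EH_r(v+\xi)^2)^{1/2}$ both satisfy

$$
a_0\le1,\qquad a_r\le(2\sigma)^r+\sum_{j<r}\binom rj\sigma^{r-j}a_j\quad(1\le r\le D).
$$

Induction gives $a_r\le(4D\sigma)^r$. Indeed, the first term is at most half of this quantity, and the sum is at most $(1+\frac1{4D})^r-1<\frac12$ times it.

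Define

$$
\psi_t=\big((\hat y_t^{\,r}-H_r(y_t))\Phi(x_t)\big)_{r=1}^D,\qquad\theta_t=\sum_{\tau<t}\psi_\tau ,
$$

so that $E_t(z)=\langle\theta_t,\Psi(x_t,z)\rangle$. Condition on everything before $y_t$ is revealed. Then $\psi_t$ has second moment at most $G^2$, and its mean is within $G/T$ of $\Psi(x_t,\hat y_t)-\Psi(x_t,f(x_t))$.

By Step 2, the inner product of this difference with $\theta_t$ is at most $1$. Since $\mathbb E\|\theta_t\|\le TG$,

$$
\mathbb E\|\theta_{t+1}\|^2\le\mathbb E\|\theta_t\|^2+2+\frac{2G}T\,\mathbb E\|\theta_t\|+G^2\le\mathbb E\|\theta_t\|^2+4G^2 .
$$

The quantity in the lemma is therefore at most

$$
\mathbb E\langle\theta^*,\theta_{T+1}\rangle+G\|\theta^*\|\le\|\theta^*\|\,(2G\sqrt T+G).\qquad∎
$$

*Proof of Theorem 6.* Fix a normalized network and inputs with $|U(x_t)|\le k$. Apply Theorem 13 with accuracy $\varepsilon/3$. The resulting energy does not depend on the inputs or the noise, so Lemmas 9(2) and 15 give

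$$
\mathbb E\,\frac1T\sum_{t=1}^T\chi(x_t)|\hat y_t-f(x_t)|\le\frac\varepsilon3+\frac{5G\|E^*\|_*}{\sqrt T}. \tag{3}
$$

Since $G\le(2\sigma)^{2^{O(k)}}$, part (b) follows from the input-convex case of Theorem 13.

For part (a), choose

$$
\zeta=\frac{\varepsilon\rho}{6(8N)^{k+1}},\qquad\alpha=\zeta^{L+1}.
$$

Condition on the parameters and the inputs, which determine $\mathcal G$. On $\mathcal G$, inequality (3) holds. Its last term is at most $\varepsilon/3$ once $T\ge(2N\sigma/(\varepsilon\rho))^c$, for a suitable $c$ of the stated form.

The live rounds not counted in (3) have $\mathrm{sep}(x_t)<\alpha$, and each has loss at most $2$. The inputs are independent of the parameters, so Lemma 14 applies to each $x_t$. On $\mathcal G$, these rounds add at most $2(8N)^{k+1}\zeta/\rho=\varepsilon/3$ to the expected average loss.

For the running time, forming $E_t(z)=\sum_rc_rz^r$ takes $O(t(d+D)+D^2)$ operations. A grid of spacing $(1+\sum_rr|c_r|)^{-1}$ suffices for Step 2. Since $|c_r|\le\|\theta_t\|$, its expected size is $O(D^2GT)$. Summing over the rounds gives the stated bound. ∎

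## F Proofs of the extensions

**Corollary 16.** Let the inputs be i.i.d. from a distribution $\mathcal D$. Let $\mathcal G'$ be the event that the network is normalized and $|U(x)|\le k$ for $\mathcal D$-almost every $x$. Under Assumption 2, with $T$ as in Theorem 6(a), the predictor $\hat f$ of a uniformly random round satisfies, on a fresh input $x$,

$$
\mathbb E\big[\mathbf 1_{\mathcal G'}\mathbf 1\{x\text{ live}\}\,|\hat f(x)-f(x)|\big]\le\varepsilon .
$$

If only $\sigma$ is known about the noise, then in expected time $d(2\sigma T)^{2^{O(k)}}$ on $\mathcal G'$ one can find $\hat f$ with

$$
\mathbb E\big[\mathbf 1_{\mathcal G'}(\hat f(x)-f(x))^2\big]\le3\varepsilon+4\Pr[x\text{ is not live}].
$$

For input-convex networks, both statements hold without smoothing and with every input counted as live.

*Proof.* Given the network, $x_t$ is independent of the predictor used in round $t$. The first statement is therefore a restatement of Theorem 6.

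For the second, run the algorithm once for each moment vector with $m_r\in[-\sigma^r,\sigma^r]\cap\frac1T\mathbb Z$. This produces at most $V=(2\sigma^DT+1)^D$ hypotheses. One of them uses valid moments, and its squared error is at most twice its absolute error.

Return the hypothesis $h$ minimizing the average of $h(x)^2-2h(x)y$ over $n$ fresh examples. This statistic has mean $\mathbb E(h-f)^2-\mathbb Ef^2$ and variance at most $25\sigma^2$. The expected largest deviation among the $V$ averages is thus at most $5\sigma\sqrt{V/n}$. Taking $n=\lceil100\sigma^2V/\varepsilon^2\rceil$ makes the expected cost of selection at most $\varepsilon$. ∎

**Corollary 17.** Fix $k$. Take any one-hidden-layer network with $k$ neurons and parameters bounded by $B$, and add independent $\mathcal N(0,\tau^2)$ noise to each parameter, where $0<\tau\le1$. Let $\mathcal D$ be any distribution on the ball of radius $R\ge1$, chosen independently of the perturbation. Given the noise moments, one can reach absolute error $\varepsilon$ with probability $3/4$ in time $\mathrm{poly}(d,B,R,\sigma,1/\tau,1/\varepsilon)$.

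*Proof.* Let $p$ be the number of parameters. By Chebyshev's inequality and a union bound, with probability $0.99$ all of them are at most $B+10\sqrt p$ in magnitude. Rescale the inputs, pre-activations and labels by deterministic polynomial factors so that the network is normalized on this event. This preserves independence and increases the densities by at most a polynomial factor.

Take $L=1$ and $\gamma=1$. Every input is live, and $|U(x)|\le k$ holds trivially. Apply the first part of Corollary 16 at the rescaled accuracy, and then Markov's inequality to the error and the running time. ∎

## G Proofs of Propositions 7 and 8

*Proof of Proposition 7.* Suppose a learner with exponent $c\ge1$ exists, and take $q$ and $F$ from the assumption with $p=2\lceil c\rceil+1$. Encode a tuple $I$ as the unit vector $x=q^{-1/2}(e_{I_1},\dots,e_{I_q})\in\mathbb R^{qn}$.

For $b\in F^{-1}(1)$, let $w_b$ have entry $\sqrt q\,\mathbf 1\{a_i=b_j\}$ in position $i$ of block $j$. Then $\|w_b\|_2\le q\sqrt n$, and $\langle w_b,x\rangle$ counts the agreements between $a_I$ and $b$. With $R=2q\sqrt n$, set

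$$
f(x)=2^{-q}\sum_{b\in F^{-1}(1)}\mathrm{ReLU}\Big(\frac{\langle w_b,x\rangle-q+1/2}R\Big)=\lambda F(a_I),\qquad\lambda=\frac1{2^{q+1}R}.
$$

This network is normalized and input-convex. It has at most $2^q$ neurons, and none is unstable at margin $1/(2R)$.

With $\varepsilon=\lambda/20$, either learner runs in time $O(n^{2c})$, so it uses fewer than $n^p-1$ examples. Train it on the challenge bits multiplied by $\lambda$, enforcing the time bound. Predict a held-out bit by thresholding at $\lambda/2$. The prediction is correct with probability at least $9/10$ for pseudorandom bits and exactly $1/2$ for uniform bits. The advantage exceeds $1/3$. ∎

*Proof of Proposition 8.* Let $l_1,l_2$ be unit-norm linear forms with $|l_i(x)|\ge\nu$ on the support. The label is $1$ when both are positive.

**Six unperturbed neurons.** The functions $l_1$, $l_2$ and $l_3=l_1l_2$ are linear in the lifted input $(x,x\otimes x)/\sqrt2$, and each has magnitude at least $\nu^2$. For $|t|\ge\nu^2$,

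$$
\mathrm{sign}(t)=\frac{\mathrm{ReLU}(t+\nu^2)-\mathrm{ReLU}(t-\nu^2)}{\nu^2}-1 .
$$

The label equals $\frac14\big(1+\sum_{i=1}^3\mathrm{sign}(l_i)\big)$. Hence a normalized six-neuron network computes the label times a known factor of order $\nu^2$. Learning this network to a proportionally small error and thresholding learns the intersection.

**Three smoothed neurons.** Take

$$
h_i=\mathrm{ReLU}(-l_i/2),\qquad u=\frac\nu{16}-\frac{h_1+h_2}4,\qquad f=\tfrac12\mathrm{ReLU}(u).
$$

Positive examples have $h_1=h_2=0$ and $u=\nu/16$. Negative examples have $u\le-\nu/16$.

Perturb every parameter uniformly in a centered interval of length $\rho=\nu/(100(d+2))$. Each row moves by at most $\nu/200$ in norm, so each pre-activation moves by at most $\nu/100$ and keeps its sign.

Let $\tilde a$, $\tilde b$ and $\tilde b_0$ be the perturbed output weight, second-layer bias and output bias. The output is $\tilde b_0+\tilde a\tilde b$ on positive examples and $\tilde b_0$ on negative ones, with $\tilde a\tilde b=\Omega(\nu)$. The reduction can draw these three numbers without knowing $l_1$ or $l_2$. It therefore simulates the smoothed network's labels exactly, and thresholding again learns the intersection. ∎
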